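# The Elad–Bruckstein Bound as the Sharp Exponent for Random Sparse Representations in Pairs of Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Two orthonormal bases of $\mathbb R^N$ have coherence at most $M$. A support is drawn by keeping atoms independently, with probability $p$ in one basis and $p^r$, $r\ge1$, in the other. We prove that $l_1$ minimization recovers every coefficient vector on this support, except with probability at most $Np^{(c(r)-o(1))/M}$. Here $c(r)=\sqrt{2r}-r/2$ for $r\le2$, $c(r)=1$ for $r\ge2$, and the error term vanishes as $p\to0$, uniformly in all other parameters. For $N\ge64/M^2$ we construct pairs showing that $c(r)$ cannot be increased.

Thus the worst-case constant $c(1)=\sqrt2-0.5$ of Elad and Bruckstein also governs random supports. For equal densities, when $M\to0$ and $M\log N\to\infty$, the largest support size that coherence alone guarantees is $N^{1-(1+o(1))M/(\sqrt2-0.5)}$. A constant fraction of the atoms is guaranteed exactly when $M=O(1/\log N)$.

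## 1 Introduction

Let $\Phi$ and $\Psi$ be orthonormal bases of $\mathbb R^N$ with $|\langle\phi_i,\psi_j\rangle|\le M\le1$ for all $i,j$. A signal $S$ has many representations in the dictionary $D=[\Phi\ \Psi]$. Two ways of selecting one are

$$(P_0)\quad\text{Minimize }\|\gamma\|_0\ \text{ subject to } S=D\gamma,$$

$$(P_1)\quad\text{Minimize }\|\gamma\|_1\ \text{ subject to } S=D\gamma.$$

Call a set $W$ of atoms *good* if every $\gamma$ supported in $W$ is the unique solution of $(P_1)$ for $S=D\gamma$, and *bad* otherwise. Improving on Donoho and Huo [2], Elad and Bruckstein [1] showed that a set of $K_1$ atoms of $\Phi$ and $K_2$ atoms of $\Psi$ is good if

$$2M^2K_1K_2+M\max(K_1,K_2)<1. \tag{1}$$

This holds whenever $K_1+K_2<(\sqrt2-0.5)/M$. Feuer and Nemirovski [3] proved that this bound is sharp.

Elad and Bruckstein reported that their simulations produced no counter-example, and they asked about the measure of the signals their condition covers. We put a measure on supports and ask how far their bound can be improved if a small fraction of exceptions is allowed.

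For random supports with random signs, Candès and Romberg [4] reached sparsity $1/M^2$ up to logarithms, and Tropp [5] reached the order $1/(M^2\log N)$. Candès and Plan [6] reached the order $N/\log N$ when $M$ is below a constant times $1/\log N$. Chen et al. [7] recently located the exact linear threshold, again for random signs, under a fourth-moment condition. That condition holds when $M=O(N^{-1/2})$ and forces $M=O(N^{-1/4})$. In [8] they treat all signs for randomly subsampled unitary matrices with entries $O(N^{-1/2})$. These results do not locate the threshold for larger $M$, nor do they give the sharp exponent of the failure probability.

Here we address both questions. Let $W$ contain each atom of $\Phi$ with probability $p\in(0,1)$ and each atom of $\Psi$ with probability $p^r$, $r\ge1$, independently. Condition (1) enters through the function

$$c(r)=\min\{x+ry:\ x,y\ge0,\ 2xy+\max(x,y)\ge1\}=\begin{cases}\sqrt{2r}-r/2,&1\le r\le2,\\ 1,&r\ge2.\end{cases} \tag{2}$$

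To evaluate the minimum, one may assume $x\ge y$ and then minimize $1/(1+2y)+ry$.

Our main result is that there is an absolute constant $C$ such that, for every pair of bases and every $0<\eta\le1/2$,

$$\Pr(W\text{ is bad})\le N\,\eta^{-C/M}\,p^{(1-\eta)c(r)/M}. \tag{3}$$

Conversely, for every $N\ge64/M^2$ and $r\ge1$ there is a pair for which

$$\Pr(W\text{ is bad})\ge1-\exp\!\left(-\tfrac1{128}NM^2\,p^{\,c(r)/M+4}\right). \tag{4}$$

Inequality (3) assumes no relation between $N$, $M$ and $p$. It covers constant coherence and mutually unbiased bases alike, supports of linear size, and adversarial signs. The thresholds that follow are derived in Section 6.

The example behind (4) repeats a small configuration of the Feuer–Nemirovski type in many blocks. It is in the spirit of the example by which Bourgain and Tzafriri [9] identified $1/\log N$ as the critical entry size for random paving (see also [10]).

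Most of the work goes into (3). We localize the argument of [1], and then show that every bad support contains a subset with a short description. The descriptions use Maurey's sampling method [11] and the idea, due to Kleitman and Winston [12] and Sapozhenko [13], of locating a set through successively smaller supersets. No theorem from these papers is needed.

## 2 The Basic Counter-Example

We identify atoms with their indices in $\{1,\dots,2N\}$, and write $h_W$ for the vector that equals $h$ on $W$ and vanishes elsewhere. As is well known [2, 14], $W$ is bad exactly when

$$\|h_W\|_1\ge\tfrac12\|h\|_1\quad\text{for some }h\ne0\text{ with }Dh=0. \tag{5}$$

Indeed, if (5) holds, then $-h_{W^c}$ represents the same signal as $h_W$ and has no larger norm. If (5) fails, then for $\gamma$ supported in $W$ and any null vector $h\ne0$,
$$\|\gamma+h\|_1\ge\|\gamma\|_1-\|h_W\|_1+\|h_{W^c}\|_1>\|\gamma\|_1.$$

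On a good support, almost every $\gamma$ is also the unique solution of $(P_0)$. The argument is the usual one (compare [4]). By (5), the atoms of $W$ are independent. Their span contains no other atom, since its expansion would have $l_1$ norm at least one. Hence every other set of at most $|W|$ atoms spans a space that meets the span of $W$ in a proper subspace.

Define the *weight* of a set $X$ of atoms by
$$w(X)=|X\cap\Phi|+r|X\cap\Psi|,$$
so that $\Pr(X\subseteq W)=p^{w(X)}$. Put $\kappa=c(r)/M$. We look for a pair of bases with many disjoint bad sets of weight close to $\kappa$.

Let $a,b$ be positive integers with $ab\ge1/M^2$, and let $n_1,n_2\ge8ab$. Let $G_l$ be an orthogonal matrix of order $n_l$ with entries of modulus at most $\sqrt{2/n_l}$, such as the discrete cosine matrix. Let $u\in\mathbb R^{n_1}$ have $a$ entries equal to $1/\sqrt a$, and let $v\in\mathbb R^{n_2}$ have $b$ entries equal to $1/\sqrt b$, all other entries being zero. With $v'=G_1^Tu$ and $u'=G_2v$, set

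$$U=\begin{bmatrix}G_1-uv'^T&uv^T\\ u'v'^T&G_2-u'v^T\end{bmatrix}.$$

This is $\mathrm{diag}(G_1,G_2)$ followed by the reflection along $(u,-u')$, so it is orthogonal. We have $\|v'\|_\infty\le\sqrt{2a/n_1}$ and $\|u'\|_\infty\le\sqrt{2b/n_2}$. Hence every entry of $U$ has modulus at most $1/\sqrt{ab}\le M$.

Since $U(0,v)=(u,0)$, the dictionary $[I\ U]$ has a null vector with $a$ entries of modulus $1/\sqrt a$ in the first basis and $b$ entries of modulus $1/\sqrt b$ in the second. Take all $a$ of the former and
$$t=\max\{0,\lceil(b-\sqrt{ab})/2\rceil\}$$
of the latter. They carry $l_1$ mass at least $(\sqrt a+\sqrt b)/2$, so they form a bad set of weight $a+rt$.

For $r>2$ choose $a=b=\lceil1/M\rceil$. Then $t=0$ and the weight is less than $\kappa+1$.

For $r\le2$ let $a$ be an integer nearest to $a_*=\sqrt{r/2}/M$, and let $b=\lceil1/(M^2a)\rceil$. If $t=0$, the weight is at most $a_*+1/2\le\kappa+1/2$. Otherwise

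$$a+rt<a+\frac{a_*^2}{a}-\frac r{2M}+3=\kappa+\frac{(a-a_*)^2}{a}+3<\kappa+4.$$

If $r=1$ and $a_*$ is an integer, then $b=2a$ and the weight is exactly $\lceil\kappa\rceil$.

In all cases $ab\le4/M^2$. If $N\ge64/M^2$, we can therefore split $\mathbb R^N$ into at least $NM^2/128$ blocks of dimension at least $16ab$. Take $\Phi=I$ and let $\Psi$ be block diagonal, with blocks as above. The bad sets of different blocks fall into $W$ independently, and a superset of a bad set is bad. This gives our lower bound.

**Theorem 1.** *For $0<M\le1$, $r\ge1$ and $N\ge64/M^2$, there is a pair of orthonormal bases of $\mathbb R^N$ with coherence at most $M$ that satisfies (4) for every $p$. If $r=1$ and $1/(\sqrt2M)$ is an integer, the exponent of $p$ can be replaced by $\lceil\kappa\rceil$.*

Random signs do not avoid this example. Unique recovery fails as soon as the signs on one of these bad sets agree with those of its null vector. So (4), with $p/2$ in place of $p$, also bounds the failure probability for independent uniform signs.

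## 3 A Local Form of the $l_1$ Condition

We turn to (3). Until the last step of Section 5 we assume $1\le r\le2$, so that
$$0.9\le M\kappa\le1,\qquad |X|\le w(X)\le2|X|.$$
We also assume that $\eta$ is a power of $1/2$ smaller than a suitable absolute constant. All constants implied by $O(\cdot)$ are absolute. Set

$$R=\eta^{-18},\qquad\tau=R^{-3},\qquad\theta_0=M^2\tau^{44},\qquad H=D^TD-I=\begin{bmatrix}0&\Phi^T\Psi\\ \Psi^T\Phi&0\end{bmatrix}.$$

The matrix $H$ is symmetric and orthogonal, its entries have modulus at most $M$, and $Dh=0$ means $Hh=-h$.

Call $i$ and $j$ *linked* if $|H_{ij}|>\theta_0^3$. Linked indices lie in different bases, and each index has at most $\theta_0^{-6}$ links. Distances will always refer to this graph.

Fix a bad $W$ and a vector $h$ as in (5). When $h_i\ne0$, let $s_i$ be the power of two with $s_i\le|h_i|<2s_i$. For $i,j$ in the support of $h$, write $i\approx j$ if they are linked and $1/R\le s_i/s_j\le R$. An index $i\in W$ with $h_i\ne0$ is *sustained* if

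$$M\sum_{j\approx i}|h_j|\ge(1-\eta/4)|h_i|.$$

The *star* of a pair $i\approx j$ is the set of sustained $l$ with $l\approx i$ or $l\approx j$. It is *heavy* if its weight is at least $(1-\eta/2)\kappa$. We divide $W\cap\operatorname{supp}h$ into three sets:

- $F_1$, the indices that are not sustained;
- $F_2$, the union of the heavy stars;
- $V$, the remaining indices.

We first show that $V$ carries less than half of $\|h\|_1$, however large $V$ is. Put $M'=M/(1-\eta/2)$ and

$$m_j=M'\cdot\#\{\text{sustained } i: i\approx j\},\qquad z_j=\min(2,1+2m_j).$$

The $z_j$ play the role of the dual variables in [1], but they depend only on local counts.

If $i\in V$ and $i\approx j$, then the star of this pair contains $i$, so it is not heavy. It has $m_i/M'$ atoms in one basis and $m_j/M'$ in the other. By (2), $m_j(1+2m_i)<1$. Using both $z_i\le2$ and $z_i\le1+2m_i$, we get for every $j$

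$$M'\sum_{i\in V,\ i\approx j}z_i\le\min(2m_j,1)=z_j-1.$$

A sustained $i$ satisfies $M'\sum_{j\approx i}|h_j|\ge(1+\eta/4)|h_i|$. Multiplying by $z_i$ and summing over $V$ gives

$$(1+\eta/4)\sum_{i\in V}z_i|h_i|\le\sum_j(z_j-1)|h_j|.$$

Since $1\le z_j\le2$, it follows that $(1+\eta/4)\|h_V\|_1\le\|h_{V^c}\|_1$. Hence $\|h_V\|_1\le(1/2-\eta/18)\|h\|_1$. By (5), one of $F_1,F_2$, which we call $F$, satisfies
$$\|h_F\|_1\ge\eta\|h\|_1/36.$$

Next we select a scale. Let $\varphi(t)=\min(t^{1/2},t^{3/2})$. Summing two geometric series over the powers of two $s=2^k$, $k\in\mathbb Z$, gives $\sum_ss\,\varphi(t/s)\le7t$. Therefore

$$\sum_ss\sum_j\varphi(|h_j|/s)\le7\|h\|_1,\qquad\text{while}\qquad\sum_ss\cdot\#\{i\in F:s_i=s\}\ge\frac{\eta}{72}\|h\|_1.$$

For some $s$, then, $\#\{i\in F:s_i=s\}\ge(\eta/504)\sum_j\varphi(|h_j|/s)$. Dividing $h$ by $s$ changes none of the sets defined above. We have arrived at the following statement.

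**Lemma 1.** *If $W$ is bad, then $h$ can be scaled so that, with $n=\sum_j\varphi(|h_j|)$, one of $F_1,F_2$ contains a set $X_0$ of at least $\eta n/504$ indices, all with $1\le|h_i|<2$.*

We keep this $h$ and $n$ from now on. Let $h_{<t}$ and $h_{\ge t}$ be the parts of $h$ with entries of modulus below $t$ and at least $t$. The definition of $n$ gives

$$\|h_{\ge t}\|_0\le n/\varphi(t),\qquad\|h_{<t}\|_2^2\le n\max(t^{1/2},t^{3/2}). \tag{6}$$

## 4 Describing Sets of Atoms by Samples

A *description* consists of a list of indices, called *roots*, and a string of bits. It is read by a fixed decoder that knows $H$, $M$ and $\eta$, but not $W$, $h$ or $n$. A set is *known* once the decoder can compute it. Each root will cost a factor $2N$ in a union bound, so roots must be counted precisely. Bits need only be counted up to a constant factor.

All parts of a description are self-delimiting, with cardinalities written in unary. A subset of at most $s$ elements of a known set of at most $y$ elements then costs

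$$O\big(1+s\log(2+y/s)\big)\ \text{ bits.} \tag{7}$$

Our first tool is a packing argument. Let $u\ge0$ be a vector, and suppose that each $i$ in a set $J$ satisfies $\sum_{j\text{ linked to }i}u_j\ge1$. Choose a maximal subset of $J$ with pairwise disjoint neighborhoods. It has at most $\|u\|_1$ elements, and maximality gives:

**Lemma 2.** *Such a set $J$ lies within distance two of a set of at most $\|u\|_1$ of its elements.*

The second tool handles small entries of $H$. Put $\nu=\tau^{-21}n$, and call a vector $g$ *tame* if

$$\sum_{j\in\operatorname{supp}g}\max(1,|g_j|^{1/2})\le\nu\qquad\text{and}\qquad\#\{i:|(Hg)_i|\ge1/4\}\le\nu.$$

Let $g$ be tame, let $0<\theta\le1/16$, and let $J$ be a set of at most $\nu$ indices with

$$\Big|\sum_{j:\,|H_{ij}|\le\theta^3}H_{ij}g_j\Big|\ge1\qquad(i\in J). \tag{8}$$

For a set $Q$ and an integer vector $q$ supported in $Q$, define

$$\Gamma_\theta(Q,q)=Q\ \cup\ \{i:|(Hq)_i|\ge\theta/2\}\ \cup\ \Big\{i:\sum_{j\in Q}H_{ij}^2\ge\theta^6\Big\}.$$

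We seek a small $Q$ for which this set contains $J$. Round each $\theta g_j$ independently to an adjacent integer $q_j$ with mean $\theta g_j$. Let $Q_1$ contain each element of $\operatorname{supp}g$ independently with probability $\theta$. Let $Q_2$ be the part of $J$ outside $\Gamma_\theta(Q_1\cup\operatorname{supp}q,\,q)$.

Fix $i\in J$, and let $\sigma$ be the sum of $H_{ij}^2$ over $j\in\operatorname{supp}g$ with $|H_{ij}|\le\theta^3$. There are two cases.

1. Suppose $\sigma\ge\theta^3$. The part of this sum with $j\in Q_1$ has mean $\theta\sigma$ and variance at most $\theta^7\sigma$. By Chebyshev's inequality it is at least $\theta\sigma/2\ge\theta^6$, except with probability at most $4\theta^2$.
2. Suppose $\sigma<\theta^3$. The sum in (8), with $q$ in place of $g$, has a mean of modulus at least $\theta$ and variance at most $\theta^3/4$. Its modulus is at least $\theta/2$, except with probability at most $\theta$. Either this sum equals $(Hq)_i$, or some $j\in\operatorname{supp}q$ has $H_{ij}^2>\theta^6$.

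In both cases $\Pr(i\in Q_2)\le\theta$. Also $\mathbb E|q_j|^{1/2}\le(\theta|g_j|)^{1/2}$. Hence some outcome satisfies

$$\sum_j|q_j|^{1/2}+|Q_1|+|Q_2|\le3\sqrt\theta\,\nu.$$

Take $Q=\operatorname{supp}q\cup Q_1\cup Q_2$. If $|(Hq)_i|\ge\theta/2$, then $|(Hg)_i|\ge1/4$ or $|(H(q-\theta g))_i|\ge\theta/4$. Since $\|q-\theta g\|_2^2\le\nu$ and $H$ is orthogonal,

$$|\Gamma_\theta(Q,q)|\le|Q|+\nu+16\theta^{-2}\nu+\theta^{-6}|Q|\le\theta^{-6}\nu.$$

Given $Q$, the vector $q$ costs $O(1+|Q|+\sum_j|q_j|^{1/2})$ bits. In summary:

**Lemma 3.** *For $g,\theta,J$ as above, there is a set $Q\subseteq J\cup\operatorname{supp}g$ with $|Q|\le3\sqrt\theta\,\nu$ and the following property. Once $Q$ and $\theta$ are known, $O(1+\sqrt\theta\,\nu)$ bits specify a set of size at most $\theta^{-6}\nu$ that contains $J$ and every $j$ with $|g_j|\ge1/\theta$.*

We use this lemma in two ways. When $\theta=\theta_0$, the sum in (8) runs over the indices not linked to $i$. We then give $Q$ as a list of roots, of which there are at most $3\sqrt{\theta_0}\,\nu=3M\tau n$.

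When $\theta^3\ge M$, the sum in (8) is all of $(Hg)_i$, and the lemma can be iterated without roots. Call $Z$ *self-predicting* if $|Z|\le\nu$ and there are at most three tame vectors supported in $Z$ such that each $i\in Z$ has $|(Hg)_i|\ge1$ for one of them.

Suppose $M\le\tau^{198}$, and suppose such a $Z$ lies in a known set of size at most $\Delta\nu$, with $\log\Delta=O(\log^2(1/M))$. Run through
$$\theta=M^{1/3},\ 2M^{1/3},\ 4M^{1/3},\ \dots$$
as long as $\theta\le\tau^{66}$. In each round apply Lemma 3 to each of the vectors. The sets $Q$ lie in $Z$, so (7) specifies them inside the current known superset of $Z$. The round produces a new superset of size at most $3\theta^{-6}\nu$, at a cost of

$$O\big(1+\sqrt\theta\,\nu\log^2(1/\theta)\big)=O(1+\theta^{1/3}\nu)\ \text{ bits.}$$

Summing over the rounds, and noting that $\tau^{22}\nu=\tau n$, we obtain:

**Lemma 4.** *Let $M\le\tau^{198}$, and let a self-predicting set $Z$ lie in a known set of size at most $\nu\exp(O(\log^2(1/M)))$. Then $O(\tau n+\log(1/M))$ further bits, and no roots, specify a superset of $Z$ of size at most $\eta^{-O(1)}n$.*

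The ratio of the final size to $n$ does not depend on $M$ or $N$. This is what makes (3) uniform.

## 5 Bounding the Probability of a Bad Support

Let $\lambda$ be the least number of the form $K_1+rK_2$, with nonnegative integers $K_1,K_2$, that is at least $(1-\eta)\kappa$. Then
$$1\le\lambda\le(1-\eta)\kappa+1\le2/M,$$
and every heavy star has weight at least $\lambda$. We shall find a set $X\subseteq W$ that has a description with $\rho$ roots and $\ell$ bits, where

$$1\le\rho\le w(X)/\lambda,\qquad\ell\le C_1w(X)\log_2(1/\eta), \tag{9}$$

and $C_1$ is an absolute constant.

**The large entries of $h$.** Start with $T=\operatorname{supp}h_{\ge\eta^{-8}}$. As long as some $i\in T$ has $|(Hh_T)_i|<|h_i|/4$, remove it. Each removal lowers $\|Dh_T\|_2^2$ by
$$h_i^2+2h_i(Hh_T)_i\ge h_i^2/2.$$
Initially $\|Dh_T\|_2^2=\|Dh_{<\eta^{-8}}\|_2^2\le2\eta^{-12}n$, by (6). So the final set satisfies

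$$|T|\le\eta^4n,\qquad\|h_{T^c}\|_2^2\le5\eta^{-12}n,\qquad|(Hh_T)_i|\ge|h_i|/4\quad(i\in T). \tag{10}$$

If $Y=T$ or $Y=\operatorname{supp}h_{\ge1/R}$, and $1\le\mu\le3/\tau$, then $\mu h_Y$ is tame. Indeed, both $|Y|$ and $\|h_{Y^c}\|_2^2$ are at most $n/\tau$. The sum in the definition of tameness is at most $\sqrt\mu(|Y|+n)$. Outside $Y$, the vector $Hh_Y=-h-Hh_{Y^c}$ has norm at most $2\|h_{Y^c}\|_2$, so the count in that definition is at most $|Y|+64\mu^2n/\tau$.

We now describe $T$. By (10), each $i\in T$ is of at least one of three kinds:

1. The indices not linked to $i$ contribute at least $|h_i|/8\ge1$ in modulus to $(Hh_T)_i$, or $|h_i|\ge1/\theta_0$.
2. The index $i$ has at least $1/(16M)$ links into $T$.
3. The index $i$ is linked to some $j\in T$ with $|h_j|>2|h_i|$.

Lemma 3, with $\theta=\theta_0$ and $g=h_T$, covers the first kind. Lemma 2, with $u=16M\mathbf 1_T$, covers the second. From an index of the third kind, a chain of at most $\log_2(1/\theta_0)$ links reaches one of the first two kinds. Thus $O(M\eta^4n)$ roots place $T$ in a known set of size at most $\nu\exp(O(\log^2(1/\theta_0)))$.

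If $M>\tau^{198}$, then $\log(1/\theta_0)=O(\log(1/\eta))$, and we specify $T$ directly by (7). If $M\le\tau^{198}$, we first apply Lemma 4 to $T$, which is self-predicting by (10), and then use (7). In either case,

$$T\text{ is described by }O(M\eta^4n)\text{ roots and }O(\eta^3n+\log(2/M))\text{ bits.} \tag{11}$$

Next we construct a set $X_1\subseteq W$ and a known superset of it. The construction depends on which case of Lemma 1 holds.

**The case $X_0\subseteq F_1$.** For $i\in X_0$, split the sum $(Hh)_i=-h_i$ into four parts, taken over:

- the indices $j\approx i$;
- the indices with $|h_j|<1/R$;
- the indices with $|h_j|\ge1/R$ that are not linked to $i$;
- the indices with $|h_j|\ge2R$ that are linked to $i$.

Since $i$ is not sustained, the first part has modulus below $(1-\eta/4)|h_i|$. So one of the other three has modulus at least $\eta/12$. By (6), the second part is that large for at most $144\eta^7n$ indices. Remove these from $X_0$ and call the remainder $X_1$.

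The indices whose third part is large are covered by Lemma 3, with $\theta=\theta_0$ and $g=(12/\eta)h_{\ge1/R}$.

An index whose fourth part is large is either linked to the known set $T$, or is covered by Lemma 2 with
$$u_j=12M|h_j|/\eta\quad\text{for }j\notin T,\ |h_j|\ge2R,$$
and $u_j=0$ otherwise. By (10), $\|u\|_1\le30M\eta^5n$. This case therefore uses $O(M\eta^4n)$ roots in all.

**The case $X_0\subseteq F_2$.** Among the heavy stars that meet $X_0$, choose a maximal pairwise disjoint family. Let $X_1$ be the union of $X_0$ and the chosen stars. For each chosen star, give one index of its defining pair as a root. The number $\rho_0$ of these roots satisfies

$$\rho_0\le\frac{w(X_1)}{\max\{\lambda,(1-\eta/2)\kappa\}}. \tag{12}$$

A chosen star lies within distance two of its root, and two elements of any star are at distance at most three. By maximality, $X_1$ lies within distance five of the roots. Since each chosen star meets $X_0$, every $i\in X_1$ has $|h_i|\ge R^{-3}=\tau$.

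In both cases we now have a set $X_1\subseteq W$, inside a known set of size at most $\theta_0^{-O(1)}\nu$, with

$$2\eta^2n\le|X_1|\le\tau^{-2}n,\qquad|h_i|\ge\tau\quad(i\in X_1).$$

**Completing the description when $M>\tau^{198}$.** Take $X=X_1$ and specify it by (7), using $O(|X|\log(1/\eta))$ bits. If $X_0\subseteq F_1$, then
$$\rho=O(M\eta^4n)=O(\eta^2M|X|)\le w(X)/\lambda.$$
If $X_0\subseteq F_2$, the set $T$ was not used. We omit its description, and (12) gives the same bound on $\rho$.

**Completing the description when $M\le\tau^{198}$.** A direct use of (7) would now cost order $\log(1/M)$ bits per element, which is too much. We instead place almost all of $X_1$ in a self-predicting set.

Write $h=h_T+y+h_{<\tau^5}$. By (10), $\|y\|_2^2\le n/\tau$. The nonzero entries of $y$ have modulus at least $\tau^5$, so $\|y\|_1\le\tau^{-6}n$. Define

$$X_2=\{i\in X_1:|(Hh_T)_i|\ge\tau/3\},\qquad X_3=\{i\in X_1\setminus X_2:|(Hy)_i|\ge\tau/3\}.$$

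Every other $i\in X_1$ has $|(Hh_{<\tau^5})_i|\ge\tau/3$. By (6) there are at most $9\sqrt\tau\,n$ such indices.

Put $\varepsilon=\tau^9$, $\chi(t)=\max(|t|-\varepsilon,0)^2$ and $f(x)=\sum_j\chi((Hx)_j)$. Let $x$ maximize $f(x)-\varepsilon\|x\|_0$ among vectors supported in $X_3$ with entries in $\{0,\pm1\}$. Set

$$\xi_j=\operatorname{sign}((Hx)_j)\max(|(Hx)_j|-\varepsilon,0).$$

The function $f$ is convex, with gradient $2H\xi$ at $x$. For $i\in\operatorname{supp}x$, maximality and convexity give

$$\varepsilon\le f(x)-f(x-x_ie_i)\le2x_i(H\xi)_i. \tag{13}$$

We claim that $X_4=X_3\setminus\operatorname{supp}x$ is small. For real $s,t$,

$$\chi(s+t)+\chi(s-t)-2\chi(s)=2\int_{|s+v|>\varepsilon}\max(|t|-|v|,0)\,dv\ge2\chi(t),$$

because the integral is smallest at $s=0$. Let $x'$ equal $\operatorname{sign}(Hy)$ on $X_4$ and zero elsewhere. Then one of $f(x\pm x')$ is at least $f(x)+f(x')$, so maximality forces $f(x')\le\varepsilon|X_4|$. Consequently

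$$\frac\tau3|X_4|\le\langle Hx',y\rangle\le\varepsilon\|y\|_1+\sqrt{f(x')}\,\|y\|_2\le\tau^3n+\tau^4\sqrt{n|X_4|},$$

which implies $|X_4|\le\tau n$.

Now set
$$X=X_2\cup\operatorname{supp}x,\qquad Z=T\cup X\cup\operatorname{supp}\xi.$$
Then $|X_1\setminus X|\le\eta^4n$ and $|X|\ge\eta^2n$. The set $Z$ is self-predicting, by means of three vectors:

- $(3/\tau)h_T$ serves for $T\cup X_2$;
- $(2/\varepsilon)\xi$ serves for $\operatorname{supp}x$, by (13);
- $x/\varepsilon$ serves for $\operatorname{supp}\xi$.

The first was shown to be tame above. Since $\|x\|_2^2\le\tau^{-2}n$, each of the other two has support size at most $\tau^{-20}n$ and squared norm at most $4\tau^{-20}n$. So they are tame too, and $|Z|\le\nu$.

To apply Lemma 4 we still need a known superset of $\operatorname{supp}\xi$. The elements of $\operatorname{supp}\xi$ that are linked to $X_1$ lie within distance one of a known set. The others satisfy (8) with $\theta=\theta_0$ and $g=x/\varepsilon$, so Lemma 3 covers them with at most $3M\tau n$ more roots.

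Thus $Z$ lies in a known set of size at most $\theta_0^{-O(1)}\nu$. Lemma 4 reduces this size to $\eta^{-O(1)}n$, and (7) then specifies $X$ with $O(|X|\log(1/\eta))$ bits.

By (11) and (12), and because $1/\kappa\le\eta^2$ in the present case, the number of roots is

$$\rho\le\frac{w(X_1)}{(1-\eta/2)\kappa}+O(M\eta^4n)\le\frac{(1+O(\eta^2))\,w(X)}{(1-\eta/2)\kappa}\le\frac{w(X)}{(1-\eta)\kappa+1}\le\frac{w(X)}\lambda.$$

**The union bound.** In every case $\rho\ge1$: without roots all our known sets would be empty, while $X$ is not. Hence $w(X)\ge\lambda\ge\kappa/2$. Together with $|X|\ge\eta^2n$, this shows that all the auxiliary bits, including the terms $O(\log(2/M))$, amount to $O(w(X))$. This proves (9).

Put $p'=\eta^{-2C_1}p$, and suppose first that $2Np'^{\,\lambda}\le1/2$. For a description satisfying (9),

$$\Pr(X\subseteq W)\le p^{w(X)}\le p'^{\,\lambda\rho}\,4^{-\ell}.$$

There are at most $(2N)^\rho2^\ell$ descriptions with given $\rho$ and $\ell$. Therefore

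$$\Pr(W\text{ is bad})\le\sum_{\rho\ge1}(2Np'^{\,\lambda})^\rho\sum_{\ell\ge0}2^{-\ell}\le8Np'^{\,\lambda}.$$

If $2Np'^{\,\lambda}>1/2$, the final bound exceeds one and holds trivially. Since $\lambda\le2/M$, the probability is at most $N\eta^{-C/M}p^\lambda$.

It remains to lift the two temporary assumptions. Any $\eta\le1/2$ can be replaced by a smaller admissible value that is at least $\eta^{O(1)}$, which only changes $C$. For $r>2$, the inequality $\Pr(X\subseteq W)\le p^{w(X)}$ holds with the weight belonging to $r=2$. That inequality is the only property of the distribution we used, and $c(r)=c(2)$. We have proved the main result.

**Theorem 2.** *There is an absolute constant $C$ such that (3) holds for every pair of orthonormal bases of $\mathbb R^N$ with coherence at most $M\le1$, and all $0<p<1$, $r\ge1$ and $0<\eta\le1/2$. When $r=1$, the exponent of $p$ may be rounded up to an integer. The same bound holds for any random support with $\Pr(X\subseteq W)\le p^{w(X)}$ for all $X$.*

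In particular, taking $r=1$ and $p=K/(2N)$ bounds the fraction of bad supports of size $K$.

## 6 The Resulting Thresholds

For $p\le e^{-2}$, the choice $\eta=1/\ln(1/p)$ in (3) gives, with an absolute constant $C'$,

$$\Pr(W\text{ is bad})\le N\left(p^{\,c(r)}\ln^{C'}(1/p)\right)^{1/M}. \tag{14}$$

This is the bound stated in the abstract. We now compare the two theorems in three regimes.

**Coherence between $1/\log N$ and a constant.** Let $M\to0$ and $M\ln N\to\infty$. Let the two densities be $N^{-\alpha M}$ and $N^{-\beta M}$, with fixed $0<\alpha\le\beta$, and put

$$E(\alpha,\beta)=\alpha\,c(\beta/\alpha)=\begin{cases}\sqrt{2\alpha\beta}-\beta/2,&\beta\le2\alpha,\\ \alpha,&\beta\ge2\alpha.\end{cases}$$

The right side of (14) and the quantity $NM^2p^{c(r)/M+4}/128$ in (4) both equal $N^{1-E(\alpha,\beta)+o(1)}$. If $E>1$, the support is therefore good with probability tending to one, for every pair of bases. If $E<1$, it is bad with probability tending to one for the pairs of Theorem 1.

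So the phase boundary is the curve $E=1$, which by (2) is dual to the boundary of (1). For equal densities it corresponds to supports of size
$$N^{1-(1+o(1))M/(\sqrt2-0.5)}.$$

**Supports of linear size.** Let $r=1$ and $M\ln N\le A$. Taking $\eta=1/2$ in (3) shows that some constant density $p=p(A)>0$ gives failure probability at most $e^{-1/M}$, for every pair. If instead $M\ln N\to\infty$, the right side of (4) tends to one for every fixed $p$. Coherence alone thus guarantees a constant density exactly when $M=O(1/\log N)$.

**Fixed coherence.** Let $r=1$, let $1/(\sqrt2M)$ be an integer, and let $N\ge64/M^2$. Choose $\eta$ so that $(1-\eta)\kappa>\lceil\kappa\rceil-1$. The two theorems then have the same exponent. Up to factors depending only on $M$, the largest failure probability over all pairs is
$$\min\{1,\ Np^{\lceil\kappa\rceil}\}.$$

For example, take the value $M=1/\sqrt{128}$ considered in [1], where $\kappa\approx10.34$. The worst-case guarantee is 10 atoms in every dimension. As $N\to\infty$, almost all supports of $o(N^{10/11})$ atoms are good, and the exponent $10/11$ cannot be increased.

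## 7 Conclusions

We asked how far the bound $(\sqrt2-0.5)/M$ can be improved when a small fraction of supports may be excluded. For $M\to0$, the admissible size rises to $N^{1-(1+o(1))M/(\sqrt2-0.5)}$ when $M\log N\to\infty$, and to a constant fraction of $N$ when $M\log N$ is bounded. The constant of Elad and Bruckstein cannot be improved even on average: it becomes the exponent of the failure probability. For unequal densities, their full condition (1) determines that exponent.

These results are sharp for the class of all pairs with a given coherence, and a particular pair may do better. The constant $C$ in our proof is large, so (3) gives no numerical information in dimensions such as $N=128$. We also do not know whether the logarithmic factor in (14) can be replaced by a constant.
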